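# A Statistical Trade-off between Depth and Width in Deep Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Gaussian processes are a basic model of hierarchical Bayesian learning. Experiments indicate that they predict worse when their hidden layers are made wider, but it has not been known how their rate of convergence depends on width and depth.

We determine this dependence for the squared exponential kernel. For a $\beta$-smooth function of one variable, $n$ observations, $L$ layers and width $4L-6\le m\le n$, the posterior contraction rate is, up to logarithms, the larger of the minimax rate and $(m/n)^{\beta/(2\beta+\delta_L)}$, where $\delta_L=9/(3L-2+2(-1/2)^L)$. This holds for every tempered posterior, and for the ordinary posterior whenever the second term dominates. At fixed width, the ordinary posterior needs four layers to attain the minimax exponent, and four are enough. In higher dimensions two layers are enough, and we find the width at which they cease to be.

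## 1 Introduction

A deep Gaussian process is a composition of independent Gaussian processes, used as a prior for an unknown function [7]. With one layer and a fixed squared exponential kernel, the posterior approaches a function of finite smoothness only at a logarithmic rate [20], and the usual remedy is a prior on the length scale [19]. Hidden layers deform the input space, so they are expected to adjust the kernel without such a device. This raises the question of how many layers are needed and how wide they may be. The effect of depth on the prior has been studied in [8, 9, 13]. Concerning width, Pleiss and Cunningham [14] proved that the model degenerates to a single Gaussian process in the infinite-width limit, and found experimentally that it predicts best when it is very narrow; see also [1]. These works do not give rates of convergence.

Nearly minimax rates are known for several modified priors. Finocchio and Schmidt-Hieber [10] select the architecture by a hyperprior and condition the sample paths, and Bachoc and Lagnoux [2] constrain the paths and their derivatives. Castillo and Randrianarisoa [6], who ask for a theory of priors closer to those used in practice, randomize the length scales. They treat tempered posteriors, and the ordinary posterior under a special prior on the noise variance. These results are upper bounds, while the lower bounds in [5, 12] concern Gaussian priors. We know of no published lower bound for a deep Gaussian process posterior that exceeds the minimax one, and of no result that identifies its rate as a function of depth and width.

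In this paper we identify that function for all depths in dimension one, and for two layers in all dimensions. The starting point is Watanabe's analysis of wide three-layer networks [21]. There the output weights are integrated out, which leaves a determinant. The hidden weights are confined to a ball of radius $n^{-t}$ at a price proportional to the width, the determinant is controlled by counting Taylor monomials, and the two costs are balanced. We use this balance in every layer, shrinking the redundant units and enlarging the few that remain. To prove that the resulting exponent is optimal, we derive a two-step recursion for the length of the hidden curves. Measuring expressivity by length comes from [15], and folding the input and counting oscillations come from [17].

## 2 Posterior Distributions and Free Energies

This section defines the model and collects the general facts that we need.

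Let $n=\nu^d$, and let $x_1,\dots,x_n$ be the points of $\{1/\nu,2/\nu,\dots,1\}^d$. We observe
$$Y_i=f_0(x_i)+\xi_i,$$
where the $\xi_i$ are independent standard normal variables. A scalar or vector function $h$ is identified with its values at the design points, and we put $\|h\|^2=\sum_i|h(x_i)|^2$ and $\|h\|_n=\|h\|/\sqrt n$. The true function belongs to the unit Hölder ball $\mathcal C^\beta$ on $[0,1]^d$. That is, its derivatives of order $0,\dots,\lceil\beta\rceil-1$ are bounded by one, and those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

Let $g_{lj}$ be independent centered Gaussian processes with kernel
$$k(u,v)=\exp(-|u-v|^2/2),$$
and let $\mathcal H$ denote its reproducing kernel Hilbert space. The prior $\Pi$ of depth $L\ge2$ and width $m$ is given by
$$h_0(x)=x,\qquad h_l=G_l\circ h_{l-1},\qquad G_l=\frac{1}{\sqrt{m_l}}(g_{l1},\dots,g_{lm_l}),\qquad f=h_L,$$
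where $m_1=\dots=m_{L-1}=m$ and $m_L=1$. The factor $m^{-1/2}$ is the usual normalization, under which the infinite-width limit is nondegenerate.

The log likelihood ratio is $\rho(f)=\langle\xi,f-f_0\rangle-\|f-f_0\|^2/2$. For $0<\alpha\le1$, define
$$Z_\alpha=\int e^{\alpha\rho(f)}d\Pi,\qquad \Pi_\alpha(A\mid Y)=\frac1{Z_\alpha}\int_Ae^{\alpha\rho(f)}d\Pi .$$
The posterior is ordinary if $\alpha=1$ and tempered if $\alpha<1$, and $-\log Z_\alpha$ is the normalized free energy. We call a sequence of events *negligible* if their expected posterior probabilities tend to zero. The next theorem is a version of standard arguments [3, 5, 11].

**Theorem 1.** *Suppose that $K=K_n\to\infty$ and*
$$\Pi(\|f-f_0\|^2\le K/2)\ge e^{-K/2}.\tag{1}$$
*Then $Z_\alpha\ge e^{-K}$ with probability at least $1-8/K$, and the following events are negligible, uniformly over such $f_0$.*

1. *Any event of prior probability at most $e^{-2K}$.*
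2. *For $\alpha<1$, the event $\|f-f_0\|^2>4K/(\alpha(1-\alpha))$.*
3. *For $\alpha=1$, the event that $\|f-f_0\|^2>400W$ and $f$ lies within distance $n^{-1/2}$ of a member of $\mathcal V$. Here $\mathcal V$ is any nonrandom family of at most $e^W$ subspaces of $\mathbb R^n$ of dimension at most $W$, and $W\ge K$.*

To prove it, let $\bar\Delta$ be the prior mean of $f-f_0$ conditional on the event in eq.(1). Jensen's inequality gives
$$\log Z_\alpha\ge-K/2+\alpha(\langle\xi,\bar\Delta\rangle-K/4).$$
Since $\|\bar\Delta\|^2\le K/2$, Chebyshev's inequality gives the bound on $Z_\alpha$. Items 1 and 2 then follow from
$$\mathbb E\,e^{\alpha\rho(f)}=\exp\{-\alpha(1-\alpha)\|f-f_0\|^2/2\}.$$
For item 3, with probability tending to one, $\|\xi\|\le2\sqrt n$ and the projection of $\xi$ on every $V+\mathbb Rf_0$, $V\in\mathcal V$, has norm at most $4\sqrt W$. On the event in question, therefore,
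$$\langle\xi,f-f_0\rangle\le4\sqrt W(\|f-f_0\|+1)+2\le\|f-f_0\|^2/4.$$
Hence $\rho(f)\le-2K$ there, which completes the proof.

## 3 Main Result

Define a sequence by
$$s_0=s_1=0,\qquad s_{l+1}=\frac{1+s_l+s_{l-1}}2,\tag{2}$$
and put
$$\delta_L=\frac1{s_L}=\frac{9}{3L-2+2(-1/2)^L}.$$
Thus $\delta_2=2$, $\delta_3=4/3$, $\delta_4=8/9$ and $\delta_5=16/23$. The rate and the critical width are
$$\varepsilon_n=\max\left\{n^{-\frac{\beta}{2\beta+d}},\ \Big(\frac mn\Big)^{\frac{\beta}{2\beta+\delta_L}}\right\},\qquad m_n^*=n^{\frac{d-\delta_L}{2\beta+d}}.$$
The second term attains the maximum exactly when $m\ge m_n^*$. Sections 4, 5 and 6 prove the following theorem.

**Theorem 2.** *Fix $d\ge1$, $L\ge2$, $\beta>0$ and $0<\alpha\le1$, and let $1\le m=m_n\le n$. There is a constant $C$ with the following properties.*

*(a) If $m\ge m_n^*$, then there are $f_0=f_{0,n}\in\mathcal C^\beta$ such that*
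$$\mathbb E\,\Pi_\alpha\big(\|f-f_0\|_n\le\varepsilon_n(\log n)^{-C}\mid Y\big)\to0.\tag{3}$$

*(b) Assume that $d=1$ or $L=2$, and that $m\ge\max(4L-6,2d)$. Then the function in (a) can be chosen independently of $n$, $m$ and $L$. Moreover,*
$$\sup_{f_0\in\mathcal C^\beta}\mathbb E\,\Pi_\alpha\big(\|f-f_0\|_n>\varepsilon_n(\log n)^{C}\mid Y\big)\to0\tag{4}$$
*holds for $\alpha<1$. It also holds for $\alpha=1$ if $m\ge m_n^*$, or $L=2$, or $L=4$ and $m$ is fixed. In the last case $C$ may depend on $m$.*

If $m<m_n^*$, then $\varepsilon_n$ is the minimax rate, and no posterior contracts faster uniformly on $\mathcal C^\beta$ [11, 18]. Hence $\varepsilon_n$ is a worst-case lower bound, up to logarithms, for every dimension and depth. It is the exact rate in this sense wherever eq.(4) holds. The prior does not depend on $\beta$.

For $d=1$ and $L\le3$ we have $m_n^*\le1$, so that no width $m\le n$ gives the minimax exponent. At fixed width $m\ge10$, the rates of the ordinary posterior for $L=2,3,4$ are respectively
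$$n^{-\frac\beta{2\beta+2}},\qquad n^{-\frac\beta{2\beta+4/3}},\qquad n^{-\frac\beta{2\beta+1}}.$$
For $d\ge2$, two layers retain the minimax exponent up to the width $n^{(d-2)/(2\beta+d)}$, and lose it at any larger power of $n$.

**Example.** Let $d=1$ and $\beta=2$. The ordinary posterior contracts at the rate $n^{-r}$, up to logarithms, with the following values of $r$. The minimax value is $2/5$.

| | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|
| $m=10$ | $1/3$ | $3/8$ | $2/5$ |
| $m=\lceil\sqrt n\rceil$ | $1/6$ | $3/16$ | $9/44$ |

In the proofs $n$ is sufficiently large, $\Lambda=\log n$ and $J=\lceil\Lambda^3\rceil$. We write $a\preceq b$ if $a\le\Lambda^Cb$. Constants depend only on $d,L,\beta,\alpha$, and on $m$ when it is said to be fixed.

## 4 Prior Mass in Deep Gaussian Processes

The purpose of this section is to establish eq.(1) with
$$K=\Lambda^{C_0}n\varepsilon_n^2\tag{5}$$
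for a constant $C_0$, in two situations. The first is that of Theorem 2(b), for all $f_0\in\mathcal C^\beta$. The second is that of arbitrary $d$, $L$ and $m\le n$, for all $f_0$ with $\|f_0\|_\infty\le\varepsilon_n$. By item 2 of Theorem 1, the first yields eq.(4) for $\alpha<1$.

### 4.1 Gaussian estimates

Let $G$ be a centered Gaussian element and $p$ a continuous seminorm. Suppose that $p$ is bounded by $\sigma$ on the unit ball of the Cameron–Martin space. The Gaussian concentration inequality [4] states that
$$P\big(p(G)>\mathbb Ep(G)+\sigma\sqrt{2z}\big)\le e^{-z}.\tag{6}$$
One can always take $\sigma=\sqrt{\pi/2}\,\mathbb Ep(G)$, so that
$$P\big(p(G)>3n\,\mathbb Ep(G)\big)\le e^{-n^2}.\tag{7}$$
We have $\mathbb E|G_l(u)-G_l(v)|^2\le|u-v|^2$. Consequently, for maps $h,h'$ that are independent of $G_l$,
$$P\big(\|G_l\circ h-G_l\circ h'\|>3n\|h-h'\|\big)\le e^{-n^2}.\tag{8}$$

Let $g$ have kernel $k$. Its spectral measure is standard normal. By Hölder's inequality, a derivative of order $j$ in unit directions has variance at most $(2j-1)!!$, in any dimension. Let $T_cg$ be the Taylor polynomial of order $J$ at $c$. For $|u-c|\le\Lambda$ and $|\tau|=1$, the integral form of the remainder gives
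$$\operatorname{sd}\big[(g-T_cg)(u)\big],\ \operatorname{sd}\big[\partial_\tau(g-T_cg)(u)\big]\ \le\ \frac{\Lambda^J\sqrt{(2J+1)!!}}{J!}\ \le\ e^{-J}.\tag{9}$$

Put $\eta=n^{-2L}$. Let $U$ consist of at most $n$ points of a coordinate subspace of fixed dimension $q$, and suppose that $M$ unit cubes of this subspace cover $U$. Then, for $\phi\in\mathcal H$,
$$-\log P\big(\max_U|g-\phi|\le\eta\big)\preceq\|\phi\|_{\mathcal H}^2+M.\tag{10}$$

Indeed, by the Cameron–Martin formula, shifting a symmetric set by $\phi$ multiplies its probability by at least $e^{-\|\phi\|_{\mathcal H}^2/2}$. We may thus assume $\phi=0$. Expand $g$ in the $q$ variables at the center of each cube. There are at most $M(J+1)^q$ Taylor coefficients, and each has variance at most one. It suffices that each be at most $\eta/(2(J+1)^q)$ in absolute value, and that each of the at most $n$ remainders be at most $\eta/2$ in absolute value. A condition of the first kind has probability at least $\eta/(4(J+1)^q)$. By eq.(9), one of the second kind has probability at least $1-1/(2n)$. Šidák's inequality [16] states that
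$$P\Big(\bigcap_j\{|\zeta_j|\le t_j\}\Big)\ge\prod_jP(|\zeta_j|\le t_j)$$
for every centered Gaussian vector $\zeta$. This proves eq.(10).

### 4.2 The kernel on a torus

For positive integers $r_1,\dots,r_q$, with $q$ fixed, consider the torus
$$\{(r_1e^{\mathrm i\theta_1},\dots,r_qe^{\mathrm i\theta_q})\}\subset\mathbb C^q=\mathbb R^{2q}.$$
We call $V=r_1\cdots r_q$ its size. It is covered by $CV$ unit cubes. On it the kernel equals
$$\prod_{j}e^{-r_j^2(1-\cos(\theta_j-\theta_j'))}=\sum_{\omega\in\mathbb Z^q}\Big(\prod_jp_{r_j}(\omega_j)\Big)e^{\mathrm i\omega\cdot(\theta-\theta')},$$
where $p_r$ is the law of the difference of two independent Poisson variables of mean $r^2/2$. By the local central limit theorem and the positivity of $p_r$, we have $p_r(j)\ge c/r$ for $|j|\le r$.

Call the character $e^{\mathrm i\omega\cdot\theta}$ *admissible* if $|\omega_j|\le r_j$ for all $j$. It follows that a real-valued sum $\sum c_\omega e^{\mathrm i\omega\cdot\theta}$ of admissible characters is the restriction of some $\phi\in\mathcal H$ with
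$$\|\phi\|_{\mathcal H}^2\le CV\sum|c_\omega|^2.\tag{11}$$

### 4.3 Choice of the hidden layers

Set $B=\varepsilon_n^{-\delta_L/\beta}\ge1$. The definition of $\varepsilon_n$ gives
$$mB\le n\varepsilon_n^2,\qquad B^{ds_L}\le n\varepsilon_n^2,\tag{12}$$
with equality in the first relation if $m\ge m_n^*$. The increments $a_l=s_{l+1}-s_l=(1-(-1/2)^l)/3$ satisfy
$$a_{l-1}+2a_l=1,\qquad \tfrac14\le a_l\le\tfrac12\qquad(l\ge1).$$
Put $R_l=\lceil B^{a_l/2}\rceil$, $A_l=R_l^2$ and $T=A_1\cdots A_{L-1}$. Then $A_0=1$, and for $j,l\ge1$,
$$A_{l-1}A_l^2\le CB,\qquad R_j\le2A_l,\qquad T\asymp B^{s_L}=\varepsilon_n^{-1/\beta}.\tag{13}$$

We define target maps $H_l$, starting with $H_0(x)=x$. For $d=1$, let $\theta_l=A_1\cdots A_{l-1}x$ and
$$H_l=\Big((e^{\mathrm i\theta_j},e^{\mathrm iR_j\theta_j})_{1\le j<l},\ A_le^{\mathrm i\theta_l},\ 0,\dots,0\Big)\qquad(1\le l\le L-2),$$
$$H_{L-1}=\Big((R_je^{\mathrm i\theta_j},R_je^{\mathrm iR_j\theta_j})_{1\le j<L-1},\ A_{L-1}e^{\mathrm i\theta_{L-1}},\ 0,\dots,0\Big).$$
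These use at most $4L-6$ real coordinates. For $L=2$ and general $d$, we take one circle $A_1e^{\mathrm ix^{(j)}}$ for each coordinate $x^{(j)}$ of $x$.

Extend $f_0$ to a $2\pi$-periodic function of bounded Hölder norm. By Jackson's theorem, there is a real trigonometric polynomial $H_L$, of degree less than $T$ in each variable, with
$$\|H_L-f_0\|_\infty\le CT^{-\beta}\le C\varepsilon_n .$$
The sum of the squared moduli of its coefficients is bounded by a constant.

Let $E_l$ be the event that $g_{lj}(H_{l-1}(x_i))$ is within $2\eta$ of $\sqrt{m_l}\,H_{lj}(x_i)$ for all $i,j$. These events are independent. We bound their probabilities by applying eq.(10) to each unit.

*The first layer.* The integral $\int_{\mathbb R^d}k(x,y)e^{\mathrm iy^{(j)}}dy$ is a nonzero constant times $e^{\mathrm ix^{(j)}}$. Restricting it to $[-\Lambda,\Lambda]^d$ changes it by at most $Ce^{-(\Lambda-1)^2/2}$ on $[0,1]^d$. The real and imaginary parts of the restricted integral have $\mathcal H$-norm at most $(2\Lambda)^d$. Therefore
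$$-\log\Pi(E_1)\preceq mA_1^2+m\preceq mB.$$

*The layers $2\le l\le L-1$.* The map $H_{l-1}$ takes values in a torus with radii $1,\dots,1,A_{l-1}$. Each nonzero complex coordinate of $H_l$ is an admissible character of this torus, multiplied by at most $2A_l$. The other units have target zero. Eqs.(11) and (13) give
$$-\log\Pi(E_l)\preceq mA_{l-1}A_l^2+mA_{l-1}\preceq mB.$$

*The last layer.* The map $H_{L-1}$ takes values in a torus of size $T^d$. Expand the absolute value of each frequency of $H_L$ in the mixed radix $R_1,R_1,\dots,R_{L-2},R_{L-2},A_{L-1}$, coordinatewise if $d>1$, and give the digits the sign of that frequency. This represents distinct frequencies by distinct admissible characters. Hence
$$-\log\Pi(E_L)\preceq T^d.$$

By eq.(12), the intersection of the $E_l$ has probability at least $\exp(-\Lambda^Cn\varepsilon_n^2)$. Remove from it the events in eq.(8) for $h=h_{l-1}$ and $h'=H_{l-1}$. Their total probability is at most $Le^{-n^2}$, which is much smaller. On the remaining event,
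$$\|h_l-H_l\|_n\le3n\|h_{l-1}-H_{l-1}\|_n+2\eta .$$
Thus $\|f-H_L\|_n\le1/n$, which proves eq.(1) in the first situation.

In the second situation, take $H_1=\dots=H_L=0$. Then $-\log\Pi(E_l)\preceq m\le n\varepsilon_n^2$ for every $l$, and the same argument applies.

## 5 Lower Bound in Deep Gaussian Processes

We now prove eq.(3). The main step is to show that no choice of hidden layers at the price $mB$ resolves more than about $B^{s_L}$ oscillations.

### 5.1 Length of the hidden curves

Fix a line of the design grid parallel to the first axis, and regard each $h_l$ as a function of $x\in[0,1]$ along it. Let $B$ now be any number with $1\le B\le n^2/m$, and put $D=J^L$. We show that, outside an event of prior probability $3Le^{-mB}$, there are piecewise polynomial maps $P_0,\dots,P_L$ of degree at most $D$ such that
$$N_l\preceq B^{s_l},\qquad e_l\le n^{-10}\qquad(0\le l\le L).\tag{14}$$
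Here $N_l$ is the number of pieces of $P_l$, and $e_l$ is the Euclidean distance between the values of $h_l$ and $P_l$ at the design points of the line. The maps may jump between pieces.

Let $\Gamma_l=\int_0^1|P_l'(x)|dx$ be the total length of the pieces. We prove at the same time that $\Gamma_l\preceq B^{s_{l+1}}$ for $l<L$. Start with $P_0=h_0$, for which $N_0=\Gamma_0=1$ and $e_0=0$. Suppose that $P_l$, of degree at most $J^l$, has been constructed from $G_1,\dots,G_l$ and satisfies these bounds. Condition on those layers and write $G=G_{l+1}$.

Cut each piece of $P_l$ into arcs of length at most one. On an arc with initial point $c$, define $P_{l+1}=(T_cG)\circ P_l$. Its degree is at most $J^{l+1}$, and
$$N_{l+1}\le N_l+\Gamma_l.\tag{15}$$
The remainder $r=G\circ P_l-P_{l+1}$ vanishes at the start of each arc, and eq.(9) gives $\mathbb E\int|r'|\le e^{-J}\Gamma_l$. By eqs.(7) and (8), outside an event of probability $2e^{-n^2}$,
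$$\sup|r|\le\int|r'|\le3ne^{-J}\Gamma_l,\qquad e_{l+1}\le3ne_l+3n^2e^{-J}\Gamma_l.\tag{16}$$

It remains to estimate the new length when $l+1<L$. Let $d\mu=|P_l'|dx$, and let $\tau_x$ be the unit tangent. A polynomial curve of degree at most $D$ lies in an affine space of dimension at most $D$. In orthonormal coordinates of that space, each nonconstant coordinate takes each value at most $D$ times. The length of the curve inside a ball of radius $\Lambda$ is therefore at most $2\Lambda D^2$. Applying this to the $N_l$ pieces of $P_l$, before they were cut, we obtain for every $u$
$$\mu\{y:|P_l(y)-u|\le\Lambda\}\le2\Lambda D^2N_l.\tag{17}$$
This bound does not involve the width.

Let $\psi_x\in\mathcal H$ represent the functional $\phi\mapsto\partial_{\tau_x}\phi(P_l(x))$. With $z=P_l(x)-P_l(y)$,
$$|\langle\psi_x,\psi_y\rangle_{\mathcal H}|=\big|\tau_x\cdot\tau_y-(z\cdot\tau_x)(z\cdot\tau_y)\big|e^{-|z|^2/2}\le(1+|z|^2)e^{-|z|^2/2}.$$
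The right side is at most two. The region $|z|>\Lambda$ contributes at most one to its integral with respect to $\mu$, because $\Gamma_l$ is bounded by a power of $n$. Schur's test and eq.(17) yield
$$\int\langle\phi,\psi_x\rangle_{\mathcal H}^2\,d\mu(x)\le\|\phi\|_{\mathcal H}^2\sup_x\int|\langle\psi_x,\psi_y\rangle_{\mathcal H}|\,d\mu(y)\preceq N_l\|\phi\|_{\mathcal H}^2.$$

Consider the seminorm $p(\Phi)=\int|(\Phi\circ P_l)'|dx$ for $\Phi=(\phi_1,\dots,\phi_m)$. By the Cauchy–Schwarz inequality and the last display,
$$p(\Phi)^2\preceq\Gamma_lN_l\sum_j\|\phi_j\|_{\mathcal H}^2 .$$
The squared Cameron–Martin norm for $G$ is $m\sum_j\|\phi_j\|_{\mathcal H}^2$, so eq.(6) applies with $\sigma^2\preceq\Gamma_lN_l/m$. Also $\mathbb Ep(G)\le\Gamma_l$, since $\mathbb E|\partial_\tau G|^2=1$. Together with eq.(16), this shows that, outside a further event of probability $e^{-mB}$,
$$\Gamma_{l+1}\preceq1+\Gamma_l+\sqrt{B\,\Gamma_lN_l}.\tag{18}$$

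The sequence $s_l$ is nondecreasing. Hence eqs.(15), (18) and (2) give
$$N_{l+1}\preceq B^{s_{l+1}},\qquad\Gamma_{l+1}\preceq B^{(1+s_{l+1}+s_l)/2}=B^{s_{l+2}}.$$
Iterating eq.(16) bounds every $e_l$ by $n^Ce^{-J}\le n^{-10}$. This completes the proof of eq.(14).

### 5.2 Approximation by few polynomial pieces

Apply eq.(14) on every grid line parallel to the first axis, with
$$B=B_*=3K/m.$$
This value is allowed because $m\le K\le n\Lambda^{C_0}$. The exceptional event has prior probability at most $3Lne^{-3K}\le e^{-2K}$. It is therefore negligible for every $f_0$ that satisfies eq.(1).

Assume $m\ge m_n^*$. The equality in eq.(12) gives $B_*\preceq\varepsilon_n^{-\delta_L/\beta}$. Outside the exceptional event, $f$ is thus within $n^{-10}$, on each line, of a piecewise polynomial $Q$ of degree at most $D$ with at most
$$N=\lceil\Lambda^{C_1}\varepsilon_n^{-1/\beta}\rceil\tag{19}$$
pieces. Since $\varepsilon_n^{-1/\beta}\le n^{1/(2\beta+d)}$, we have $ND=o(\nu)$.

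Fix an integer $b\ge320$ with $b^\beta\ge11$, and define a function of the first coordinate by
$$f_*(x)=\sum_{j\ge1}w_j\cos(2\pi b^jx),\qquad w_j=c\,j^{-2}b^{-j\beta}.$$
We choose $0<c\le1$ so that the Hölder norms of the terms sum to at most one. Let $j$ be the least positive integer with $20b^{j-1}\ge ND$. Then $ND\le b^j\le b^2ND$, whence
$$w_j\le\varepsilon_n\preceq w_j.\tag{20}$$
The terms after the $j$th sum to at most $w_j/10$ in absolute value.

Divide $[0,1]$ into $M=\lceil20b^{j-1}/D\rceil$ equal intervals, so that $M\ge N$ and $MD\le40b^{j-1}$. On each interval, replace the sum of the terms before the $j$th by its Taylor polynomial of degree $D-1$ at the midpoint. Call the resulting function $S$. Its error is at most
$$\big(e\pi b^{j-1}/(MD)\big)^D\le2^{-D}.$$

The function $Q-S$ has at most $2M$ pieces. Its break points and the zeros of its nonzero pieces number at most
$$4MD\le160b^{j-1}\le b^j/2.$$
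On at least half of the $b^j$ open periods of $\cos(2\pi b^jx)$, therefore, $Q-S$ is everywhere nonnegative or everywhere nonpositive. On one third of each such period, the cosine has the opposite sign and modulus at least $1/2$. There,
$$|f_*-Q|\ge w_j/2-w_j/10-2^{-D}\ge w_j/3 .$$
These sets contain at least $\nu/7$ of the $\nu$ design points of the line, since $b^j=o(\nu)$. Averaging over the lines, we find that outside the exceptional event
$$\|f-f_*\|_n\ge w_j/8-n^{-10}.$$

Under the assumptions of (b), $f_0=f_*$ satisfies eq.(1), so eq.(20) proves eq.(3) for this fixed function. For (a), take instead the single term $f_0=w_j\cos(2\pi b^jx)$. It satisfies eq.(1) because $w_j\le\varepsilon_n$, and the same estimate holds with $S=0$. Thus eq.(3) is proved in both forms.

## 6 The Ordinary Posterior

It remains to prove eq.(4) for $\alpha=1$. By item 3 of Theorem 1, it suffices to find a family $\mathcal V$ with $W\preceq K$ such that, outside a negligible event, $f$ is within $n^{-1/2}$ of one of its members.

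If $d=1$ and $m\ge m_n^*$, we use eq.(19), in which $N\preceq n\varepsilon_n^2$. There are at most $(n+1)^N$ partitions of the design into at most $N$ intervals. Each gives a space of piecewise polynomials of dimension at most $N(D+1)$, and this settles the case.

The two other cases are $L=2$, and $d=1$, $L=4$ with fixed $m$. Here the prior allows too many pieces, and we exclude them by integrating out the last layer.

### 6.1 A finite set of hidden representations

Write $h=h_{L-1}\in(\mathbb R^m)^n$. We construct a nonrandom finite set $\mathcal U\subset(\mathbb R^m)^n$ with three properties:

- $\log|\mathcal U|\preceq K$.
- Outside an event of prior probability $e^{-2K}$, some $u\in\mathcal U$ satisfies $\|h-u\|\le n^{-9}$.
- For every $u\in\mathcal U$, the space $\mathcal P(u)=\{(Q(u_i))_{i\le n}:\deg Q\le J\}$ has dimension $\preceq1$.

If $L=2$, eqs.(7) and (9) show that $h$ is within $n^{-10}$ of $T_0G_1$ except with probability $e^{-n^2}$. The latter belongs to the space of polynomial maps of degree at most $J$, whose dimension is at most $m(J+1)^d\preceq K$.

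If $d=1$ and $L=4$, eq.(14) gives a nonrandom bound $N'\preceq B_*^{3/4}\le3K/m$ for $N_3$. Except with probability $12e^{-3K}$, the vector $h$ is within $n^{-10}$ of one of $(n+1)^{N'}$ subspaces of dimension at most $mN'(D+1)\preceq K$.

In both cases $\|h\|\le3n^{3/2}$ except with probability $e^{-n^2}$, by eq.(7). Let $\mathcal U$ be the union of minimal $n^{-10}$-nets of the balls of radius $4n^{3/2}$ in these subspaces. The first two properties follow. The third follows by counting monomials: $\dim\mathcal P(u)$ is at most $(J^2+1)^d$ in the first case and $(J+1)^m$ in the second.

Assign to $h$ a nearest $u\in\mathcal U$, breaking ties in a fixed order. From now on we work on the event $\|h-u\|\le n^{-9}$. For each $u$, fix a maximal $\Lambda$-separated subset of $\{u_1,\dots,u_n\}$. We call its points centers and denote their number by $M(u)$. Put
$$M_0=100(2K+\log|\mathcal U|)\preceq K.$$

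### 6.2 The determinant of the last layer

We first show that $M(u)>M_0$ is negligible. Let $\Sigma_u=(k(u_i,u_j))_{i,j}$. Integration over the last layer gives
$$Z(u)=\int e^{\rho(G_L\circ u)}d\Pi(G_L)=\frac{\exp\{\|\xi\|^2/2-Y^T(I+\Sigma_u)^{-1}Y/2\}}{\det(I+\Sigma_u)^{1/2}}.$$
The expectation of $Z(u)^{1/2}$ is the Hellinger affinity of $N(f_0,I)$ and $N(0,I+\Sigma_u)$. In terms of the eigenvalues $\lambda_i$ of $\Sigma_u$,
$$\mathbb E\,Z(u)^{1/2}\le\prod_i\left\{\frac{1+\lambda_i}{(1+\lambda_i/2)^2}\right\}^{1/4}.$$
Every factor is at most one, and it is at most $e^{-1/100}$ if $\lambda_i\ge1/2$.

The principal submatrix indexed by the centers has unit diagonal and off-diagonal entries at most $e^{-\Lambda^2/2}$, so its eigenvalues are at least $1/2$. By interlacing, $\Sigma_u$ has at least $M(u)$ such eigenvalues. Markov's inequality now gives
$$P\big(Z(u)>e^{-2K}\text{ for some }u\in\mathcal U\text{ with }M(u)>M_0\big)\le|\mathcal U|e^{K-M_0/100}=e^{-K}.$$

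The operator norm of $\Sigma_h-\Sigma_u$ is at most $2n^{-8}$. When $\|Y\|\le3\sqrt n$, which has probability tending to one,
$$|\log Z(h)-\log Z(u)|\le(n+\|Y\|^2)n^{-8}\le1 .$$
Thus, with probability tending to one, the event $M(u)>M_0$ contributes at most $e^{1-2K}$ to $Z_1$, whereas $Z_1\ge e^{-K}$. It is therefore negligible, uniformly in $f_0$.

Next suppose $M(u)\le M_0$. Assign each index $i$ to a center $c(i)$ within distance $\Lambda$ of $u_i$. Let $V(u)$ be the space of vectors that agree, on each group of indices, with some member of $\mathcal P(u)$. Then
$$\dim V(u)\le M_0\dim\mathcal P(u)\preceq K.$$
The vector $v=((T_{c(i)}G_L)(u_i))_{i\le n}$ belongs to $V(u)$. Conditionally on $h$, eq.(9) gives
$$\mathbb E\|f-v\|\le n^{-9}+\sqrt n\,e^{-J}.$$
By eq.(7), $\|f-v\|\le n^{-1/2}$ except with prior probability $e^{-n^2}$. The family $\mathcal V=\{V(u):M(u)\le M_0\}$ has the required properties. This proves eq.(4) and completes the proof of Theorem 2.

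## 7 Discussion

Three aspects of the result call for comment.

First, the exponent has a simple interpretation. Stretching a curve by a factor $A$ costs $mA^2$ for each unit region of the input space in which the stretching takes place. A layer that stretches strongly spreads the curve over many regions, and so makes the next layer expensive. This is the constraint $A_{l-1}A_l^2\lesssim B$ of Section 4, and eq.(18) shows that no other geometry does better. The attainable frequency accordingly grows like $B^{L/3}$, and not like the product $B^{(L-1)/2}$ of the largest individual factors.

Second, the theorem quantifies the passage from a learned kernel to a fixed one. In every dimension and at every fixed depth, a width of order $n^{d/(2\beta+d)}$ already excludes the minimax exponent, and a width of order $n$ excludes every polynomial rate. These statements concern the prior of Section 2, whose variances and length scales are fixed. A hyperprior on those parameters can stretch a layer without paying the factor $m$, and our lower bound does not apply to it.

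Third, some cases remain open. For $d\ge2$ and $L\ge3$ we prove only the lower bound, and do not claim that it is sharp. For $d=1$, $L\ge4$ and $m<m_n^*$, we prove the upper bound for tempered posteriors, but for the ordinary posterior only when $L=4$ and $m$ is fixed. The depth is fixed throughout, and we have not optimized the powers of $\log n$.

## 8 Conclusion

We have determined the contraction exponent of deep Gaussian processes with the squared exponential kernel, for every depth in dimension one and for two layers in every dimension. Below a critical width the exponent is minimax, with tempering in the cases listed above. Beyond it, the posterior converges as if there were $n/m$ observations in dimension $\delta_L$. Additional layers reduce this dimension, but no fixed number of them removes the loss caused by the width.

## References

[1] L. Aitchison. Why bigger is not always better: on finite and infinite neural networks. *ICML*, 2020.

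[2] F. Bachoc and A. Lagnoux. Posterior contraction rates for constrained deep Gaussian processes in density estimation and classification. arXiv preprint, 2021.

[3] A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. *Annals of Statistics* 47, 2019.

[4] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[5] I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics* 2, 2008.

[6] I. Castillo and T. Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737.

[7] A. Damianou and N. D. Lawrence. Deep Gaussian processes. *AISTATS*, 2013.

[8] M. M. Dunlop, M. A. Girolami, A. M. Stuart and A. L. Teckentrup. How deep are deep Gaussian processes? *JMLR* 19, 2018.

[9] D. Duvenaud, O. Rippel, R. P. Adams and Z. Ghahramani. Avoiding pathologies in very deep networks. *AISTATS*, 2014.

[10] G. Finocchio and J. Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. *JMLR* 24, 2023.

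[11] S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics* 28, 2000.

[12] M. Giordano, K. Ray and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*, 2022.

[13] M. Kozdoba and S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218.

[14] G. Pleiss and J. P. Cunningham. The limitations of large width in neural networks: a deep Gaussian process perspective. *NeurIPS*, 2021.

[15] M. Raghu, B. Poole, J. Kleinberg, S. Ganguli and J. Sohl-Dickstein. On the expressive power of deep neural networks. *ICML*, 2017.

[16] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62, 1967.

[17] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

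[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics* 37, 2009.

[20] A. W. van der Vaart and J. H. van Zanten. Information rates of nonparametric Gaussian process methods. *JMLR* 12, 2011.

[21] S. Watanabe. A statistical difference between single-layer learning and hierarchical learning in wide neural networks. arXiv:2607.23397.
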